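\documentclass{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Random projections of semidefinite problems and Renegar's derivative relaxations}
\author{Claude}
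\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear matrix inequality $M(x)\succeq0$ of order $p$ in $n$ variables can be relaxed to $TM(x)T^\top\succeq0$, where $T$ is a $k\times p$ Gaussian matrix. Earlier analyses bound the resulting loss in optimal value by norms of the data and of the solutions. We identify the projected problem itself. If $C\eps^{-2}n\log p\le k\le p$, then with high probability its feasible set lies between those of Renegar's derivative relaxations of degrees $(1+\eps)k$ and $(1-\eps)k$. Nothing is assumed about the data. In dual terms, the projection keeps the certificates that lie in a Bures ball around the identity. If moreover $k\ge C\eps^{-5}\log^2p$, the Gaussian projection is nearly optimal on every instance, once the constraint is written in a random Gaussian basis. Namely, a positive linear map into a symmetric cone of rank $k$, or into a hyperbolicity cone of degree $k$, chosen independently of that basis, gives with high probability no better bound than a Gaussian projection of order $(1+4\eps)k$. For linear programs we show that, at any fixed confidence level, aggregation into $\ell$ inequalities with squared Gaussian weights is no stronger than the derivative relaxation of degree $O(\log\ell)$.
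\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A Gaussian matrix with few rows nearly preserves the distances between the points of a finite set \cite{JL}. Vu, Poirion and Liberti \cite{VPL} used this fact to replace the equality constraints of a linear program (LP) by a few random combinations of them, and the method extends to conic programs \cite{LPV}. Inequalities are harder to treat. To obtain a relaxation, the projection has to be \emph{positive}: it must send the cone of the problem into a smaller cone. Bluhm and Stilck Fran\c{c}a \cite{BF} used the positive map $M\mapsto TMT^\top$ for semidefinite programs (SDP). Poirion, Louren\c{c}o and Takeda \cite{PLT} introduced the non-negative matrix $T\circ T$ for linear inequalities, and combined the two maps.

Both constructions are instances of the following pair:
\begin{center}
\begin{minipage}{0.38\textwidth}
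\begin{equation}\label{eq:P}
\cP\left\{\begin{array}{ll}
\inf\limits_x & c^\top x\\
& M(x)\succeq0\\
& x\in X
\end{array}\right.
\end{equation}
\end{minipage}
\begin{minipage}{0.58\textwidth}
\begin{equation}\label{eq:PT}
\cP_T\left\{\begin{array}{ll}
\inf\limits_x & c^\top x\\
& T_qM(x)T_q^\top\succeq0,\ \ q\le\ell\\
& x\in X.
\end{array}\right.
\end{equation}
\end{minipage}
\end{center}
Here $M(x)=\sum_{i=1}^nx_iA_i-A_0$ is symmetric of order $p$, and the arbitrary set $X\subseteq\R^n$ holds the constraints that are not projected. The matrices $T_1,\dots,T_\ell\in\R^{k\times p}$ have independent standard Gaussian entries. A product of orthants and semidefinite cones corresponds to a block diagonal $M(x)$. The case $\ell=1$ is the map of \cite{BF}. The case $k=1$, with $M(x)$ diagonal, is the aggregation of \cite{PLT}.

The basic question about $\cP_T$ is what its value is. We show that the answer is given by a classical deterministic hierarchy. Let $e_j(M)$ be the $j$th elementary symmetric polynomial of the eigenvalues of $M$, and for real $t$ let
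\[
\Lambda_t=\{M\in\Sym^p:\ e_j(M)\ge0\text{ for all integers }1\le j\le t\}.
\]
These convex cones are the derivative relaxations of the semidefinite cone, studied by Renegar \cite{Ren}. They decrease from a half-space at $t=1$ to $\Sym^p_+$ at $t\ge p$. For a cone $\cK\subseteq\Sym^p$ write $v(\cK)=\inf\{c^\top x: M(x)\in\cK,\ x\in X\}$. Our main result, Theorem~\ref{thm:main}, states that with high probability
\begin{equation}\label{eq:law}
v(\Lambda_{(1-\eps)k})\ \le\ v(\cP_T)\ \le\ v(\Lambda_{(1+\eps)k}),
\end{equation}
provided that $C\eps^{-2}\log(p\ell)\le k\le p$ and $k\ell\ge C\eps^{-2}n\log p$. The last condition is needed only for the lower bound, and it cannot be weakened to $k\ell<n$. No norm, angle or constraint qualification appears in \eqref{eq:law}.

There is also a dual form. Under the same conditions, and when conic duality applies, the order needed to certify a given bound is, up to a factor $1+O(\eps)$, the least value of
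\begin{equation}\label{eq:d}
d(Y)=p-\frac{(\tr Y^{1/2})^2}{\tr Y}=\min_{s\ge0}\|I-sY^{1/2}\|_F^2
\end{equation}
over the dual solutions $Y$ that certify this bound. The quantity $d(Y)$ is the squared Bures distance from $I$ to the ray of $Y$.

One may hope that another positive map does better, for instance a map into one of the symmetric cones suggested in \cite{PLT}. Theorem~\ref{thm:opt} excludes this in the following sense. Write the constraint of any instance in a random Gaussian basis, and let $k\ge C\eps^{-5}\log^2p$. Then the upper bound in \eqref{eq:law} holds for every positive map into a hyperbolicity cone of degree $k$ that is chosen independently of the basis.

We turn to earlier work. The analyses in \cite{BF,PLT}, and their extension to sparse matrices in \cite{GPST}, follow one dual solution through the projection. They give one-sided error bounds in terms of norms of that solution and of the data.\footnote{For entries of variance $1/k$ one has $\E\langle TAT^\top,TBT^\top\rangle=(1+\frac1k)\langle A,B\rangle+\frac1k\tr A\tr B$. The last term is not controlled by $\|A\|_F\|B\|_*$ when $p\gg k^2$, so the estimate in \cite[Section 3]{PLT} needs a correction. We do not use that estimate.} Dey and Xu \cite{DX} obtain one-sided bounds for signed aggregations of inequalities, which are not relaxations. Needell, Swartworth and Woodruff \cite{NSW} use $TMT^\top$ to test whether a single matrix is semidefinite.

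Several ingredients come from random matrix theory. When $M$ has a limiting spectral distribution and $k$ is proportional to $p$, the limiting support of the spectrum of $TMT^\top$ is described in \cite{SC}. The index $\kappa$ of Section~\ref{sec:index} is a finite form of that criterion. The link between random compression and repeated differentiation is known in free probability \cite{MSS,HK}. A limit theorem for compressions of $I_r\otimes M$, with $p$ fixed and $r\to\infty$, is proved in \cite{BCN}. One half of our threshold for a single matrix follows from Gordon's inequality \cite{Gor}. The converse of that inequality is known for convex cones \cite{ALMT}, but the cone that arises here is not convex. As far as we know, the converse for an arbitrary spectrum, its uniform version over a subspace, and the two theorems above are new.

Section~\ref{sec:tools} lists the results that we quote. Section~\ref{sec:index} introduces the index and relates it to derivative relaxations. Section~\ref{sec:single} treats a single matrix, and Section~\ref{sec:proj} proves the main theorem. Section~\ref{sec:opt} deals with other positive maps and Section~\ref{sec:lp} with the LP case. Table~\ref{tab:not} collects the notation.

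\begin{table}[tb]
\centering
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline
$C$ & a sufficiently large absolute constant, which may vary\\
$\Sym^p$, $\Sym^p_+$ & symmetric and positive semidefinite matrices of order $p$\\
$\|\cdot\|$ & Euclidean norm of a vector, operator norm of a matrix\\
$\|\cdot\|_F$, $\|\cdot\|_*$ & Frobenius and nuclear norms\\
$v(\cdot)$ & optimal value, in $[-\infty,+\infty]$\\
Gaussian & having independent $\mathcal N(0,1)$ entries\\
\hline
\end{tabular}
\caption{Notation}\label{tab:not}
\end{table}

\section{Concentration inequalities and other tools}\label{sec:tools}

The following facts are standard, see \cite{BLM} for (i) and (iii), \cite{DS} for (ii), and \cite{Jan} for (iv).

\begin{lem}\label{lem:gauss}
Let $g$ be a Gaussian vector and $u\ge0$.
\begin{enumerate}[(i)]
\item If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(g)\le L^2$ and $\Prob(f(g)\ge\E f(g)+u)\le e^{-u^2/(2L^2)}$.
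\item Let $T$ be a $k\times r$ Gaussian matrix. Each of the bounds $\|T\|\le\sqrt k+\sqrt r+u$ and $\min_{\|w\|=1}\|Tw\|\ge\sqrt k-\sqrt r-u$ fails with probability at most $e^{-u^2/2}$.
\item If $\xi$ is a non-negative quadratic form in $g$ with mean $1$, then $\E\xi^2\le3$ and $\E e^{s(\xi-1)}\le e^{2s^2}$ for $|s|\le1/4$. In particular $\Prob(\xi>u)\le2e^{-u/4}$.
\item If $f$ is a polynomial of degree at most $r$, then $(\E f(g)^2)^{1/2}\le C^r\,\E|f(g)|$.
\end{enumerate}
\end{lem}

\begin{rmk}\label{rmk:neg}
If $\E f(g)<0$ in (iv), the negative part of $f(g)$ has mean at least $\frac12\E|f(g)|$. The Cauchy--Schwarz inequality then gives $\Prob(f(g)<0)\ge\frac14C^{-2r}$.
\end{rmk}

\begin{lem}[Gordon \cite{Gor}]\label{lem:gordon}
Let $T\in\R^{k\times p}$, $g\in\R^p$ and $h\in\R^k$ be independent and Gaussian, and let $\mathcal C\subseteq\R^p$ be a closed cone, not necessarily convex. Then
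\[
\Prob(T^\top z\in\mathcal C\text{ for some }z\ne0)\le2\,\Prob(\dist(g,\mathcal C)\le\|h\|).
\]
\end{lem}
\begin{proof}
Let $\gamma$ be an independent Gaussian scalar. For finite families of unit vectors $z_i,w_j$ and arbitrary reals $\lambda_{ij}$, Gordon's comparison theorem states that $\min_i\max_j(w_j^\top T^\top z_i+\gamma-\lambda_{ij})$ stochastically dominates $\min_i\max_j(g^\top w_j+h^\top z_i-\lambda_{ij})$. This extends to compact families by approximation. Let $i$ range over the pairs $(z,y)$ with $\|z\|=1$, $y\in\mathcal C$, $\|y\|\le r$. Let $w_j$ range over the unit sphere, and take $\lambda_{ij}=w_j^\top y$. The first quantity is negative if $\gamma<0$ and $T^\top z=y$ for some pair. The second is at least $\dist(g,\mathcal C)-\|h\|$. Now let $r\to\infty$.
\end{proof}

\begin{lem}[Warren \cite{War}, see {\cite[Section 6.2]{Mat}}]\label{lem:warren}
A family of $N$ real polynomials of degree at most $p$ in $\nu$ variables realizes at most $(CNp)^\nu$ sign vectors in $\{-,0,+\}^N$.
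\end{lem}

\begin{defi}
A homogeneous real polynomial $h$ of degree $k\ge1$ is \emph{hyperbolic} in the direction $\be$ if $h(\be)\ne0$ and, for every $y$, all roots of $r\mapsto h(y-r\be)$ are real. These roots are the \emph{eigenvalues} of $y$. The \emph{hyperbolicity cone} is the set of points whose eigenvalues are non-negative.
\end{defi}

This cone is closed and convex, and any of its interior points can serve as $\be$, see \cite{Ren}. A symmetric cone of rank $k$ is a hyperbolicity cone of degree $k$.

\begin{lem}[Helton--Vinnikov \cite{HV}, in the form of \cite{LPR}]\label{lem:hv}
Let $h$ be hyperbolic of degree $k$ in the direction $\be$. For all $y,u$ there are $\hat y,\hat u\in\Sym^k$ such that $h(r_0\be+r_1y+r_2u)=h(\be)\det(r_0I+r_1\hat y+r_2\hat u)$ for all reals $r_0,r_1,r_2$.
\end{lem}

\section{Derivative relaxations and the index of a matrix}\label{sec:index}

Let $M\in\Sym^p$ have eigenvalues $\lambda_i$. Call $\theta\ge0$ \emph{admissible} if $I+\theta M\succ0$. For such $\theta$ let $B_\theta=\theta M(I+\theta M)^{-1}$. Its eigenvalues $b_i(\theta)=\theta\lambda_i/(1+\theta\lambda_i)$ are less than $1$, and $|b_i(\theta)|$ increases with $\theta$. Put
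\[
\psi_M(\theta)=\tr B_\theta=p-\tr(I+\theta M)^{-1}=\theta\,\frac{d}{d\theta}\log\det(I+\theta M).
\]

\begin{defi}
The \emph{index} $\kappa(M)$ is the maximum of $\psi_M$ over the admissible $\theta$ if $M\not\succeq0$, and is $+\infty$ if $M\succeq0$. For $t>0$ let $\cH_t=\{M\in\Sym^p:\kappa(M)\ge t\}$.
\end{defi}

Suppose that $M\not\succeq0$. Then $\psi_M$ is strictly concave, vanishes at $0$, and tends to $-\infty$ at the end of the admissible interval. It therefore has a unique maximizer $\theta^*$, and $0\le\kappa(M)<p$. Since $\theta\psi_M'(\theta)=\tr B_\theta-\tr B_\theta^2$, we have
\begin{equation}\label{eq:stat}
\sum_ib_i(\theta^*)=\sum_ib_i(\theta^*)^2=\kappa(M).
\end{equation}
The index is invariant under positive scaling and non-decreasing for the order $\preceq$. It also satisfies $\kappa(I_r\otimes M)=r\kappa(M)$.

\begin{lem}\label{lem:dual}
Let $0<t\le t'\le p$.
\begin{enumerate}[(i)]
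\item $\cH_t$ is a closed convex cone. Its dual is $\cF_t=\{Y\succeq0: Y=0\text{ or }d(Y)\le t\}$.
\item If $M\in\cH_t$, then $\frac t{t'}M+(1-\frac t{t'})\frac{\tr M}{p}I\in\cH_{t'}$.
\end{enumerate}
\end{lem}
\begin{proof}
By the Cauchy--Schwarz inequality, $(\tr Y^{1/2})^2=\inf_{Z\succ0}\tr(YZ)\tr(Z^{-1})$. Hence $d(Y)\tr Y$ is a convex homogeneous function of $Y$, and $\cF_t$ is a closed convex cone. For (i) it remains to show that $\cF_t^*=\cH_t$.

Let $M\in\cH_t$ and $Y\in\cF_t$. If $M\succeq0$ then $\langle Y,M\rangle\ge0$. Otherwise $t<p$, $\theta^*>0$, and $Z=I+\theta^*M$ satisfies $\tr Z^{-1}\le p-t$. Thus
\[
(p-t)\tr Y\le(\tr Y^{1/2})^2\le(p-t)(\tr Y+\theta^*\langle Y,M\rangle),
\]
and again $\langle Y,M\rangle\ge0$. Conversely, let $\kappa(M)<t$. By \eqref{eq:stat}, an admissible $\theta$ slightly larger than $\theta^*$ has $\tr B_\theta^2<t$. For $Y=(I+\theta M)^{-2}$ we get $d(Y)\le\|I-Y^{1/2}\|_F^2=\tr B_\theta^2<t$, while $\langle Y,M\rangle=\psi_M'(\theta)<0$.

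The linear map in (ii) is self-adjoint and preserves the trace. By convexity and $d(I)=0$, it sends $\cF_{t'}$ into $\cF_t$. Therefore it sends $\cH_t$ into $\cH_{t'}$.
\end{proof}

The next result shows that the cones $\cH_t$ and $\Lambda_t$ are almost the same. The right-hand inclusion is a variant of the root bounds in \cite{MSS}.

\begin{prop}\label{prop:deriv}
For every $t\ge2$ we have $\Lambda_{t+C\sqrt{t\log t}}\subseteq\cH_t\subseteq\Lambda_t$.
\end{prop}
\begin{proof}
Let $f(z)=\det(I+zM)=\sum_je_j(M)z^j$ and $\psi=\psi_M$.

For the right-hand inclusion we prove by induction on $j\ge1$ that $\kappa(M)>j-1$ implies $e_j(M)\ge0$. We may assume $M\not\succeq0$. Since $\kappa(M)>0$, concavity gives $e_1(M)=\psi'(0)>0$ and $\psi>0$ on $(0,\theta^*]$. This settles $j=1$. By Rolle's theorem $f'$ has only real roots, so $f'(z)=e_1(M)\det(I+z\tilde M)$ for a diagonal matrix $\tilde M$. The identity $f'(\theta)=f(\theta)\psi(\theta)/\theta$ shows that $f'>0$ on $[0,\theta^*]$. Hence $\theta^*$ is admissible for $\tilde M$, and
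\[
\psi_{\tilde M}(\theta^*)=\psi(\theta^*)+\frac{\theta^*\psi'(\theta^*)}{\psi(\theta^*)}-1=\kappa(M)-1.
\]
Thus $\kappa(\tilde M)>j-2$, and $je_j(M)=e_1(M)e_{j-1}(\tilde M)\ge0$ by induction.

For the left-hand inclusion let $\kappa(M)<t$. The function $\theta\psi'(\theta)$ starts at $0$ and tends to $-\infty$, so it equals $-1$ at some admissible $\theta>0$. Write $b_i=b_i(\theta)$ and $a=\sum b_i$. Then $\sum b_i^2=a+1$ and $-1\le a<t$. Consider
\[
g(z)=\frac{f(\theta z)}{f(\theta)}=\prod_i\big(1+b_i(z-1)\big)=\sum_j\pi_jz^j.
\]
The coefficient $\pi_j$ has the sign of $e_j(M)$. Differentiating twice at $z=1$ gives
\begin{equation}\label{eq:var}
\sum_j\pi_j(j-a)^2=\sum_ib_i(1-b_i)=-1.
\end{equation}
We show that the large values of $j$ cannot account for this negative sum. Put $K=t+1$. Applying $1+y\le e^y$ to each factor of $|g(z)|^2$, we find for $1\le|z|\le2$
\[
|g(z)|^2\le\exp\big((a+1)(|z|^2-1)-2\operatorname{Re}(z-1)\big)\le\exp\big(K(|z|^2-1)+6\big).
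\]
Take $|z|=e^u$ with $u=\frac12\sqrt{(\log K)/K}$, so that $|z|^2-1\le2u+4u^2$. Cauchy's estimate gives $|\pi_j|\le e^3\sqrt K\,e^{-u(j-K)}$. For $J=K+C_1\sqrt{K\log K}$ it follows that
\[
\sum_{j>J}|\pi_j|(j-a)^2\le e^3K^{\frac12-\frac{C_1}4}\sum_{j>K}(j+1)^2e^{-u(j-K)/2}\le CK^{4-\frac{C_1}4}.
\]
This is less than $1$ for a large absolute constant $C_1$. By \eqref{eq:var}, $e_j(M)<0$ for some $j\le J$.
\end{proof}

\section{Properties of random projection matrices}\label{sec:single}

In this section we prove that the index of $M$ is the order at which $TMT^\top$ stops being semidefinite.

\begin{prop}\label{prop:single}
Let $M\not\succeq0$ have index $\kappa$, and let $T$ be a $k\times p$ Gaussian matrix.
\begin{enumerate}[(i)]
\item If $k\le\kappa$, then $\Prob(TMT^\top\not\succeq0)\le C\exp(-(\sqrt\kappa-\sqrt k)^2/C)$.
\item If $k\ge\kappa$, then $\Prob(TMT^\top\succeq0)\le C\exp(-(\sqrt k-\sqrt\kappa)^2/C)$.
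\end{enumerate}
\end{prop}

The proof of (ii) performs Gaussian elimination on $TMT^\top$, one row of $T$ at a time. We first show that each step lowers the index by almost $1$ on average.

\begin{lem}\label{lem:step}
Let $M\not\succeq0$ have index $\kappa\ge1$ and let $g\in\R^p$ be Gaussian. When $g^\top Mg>0$, put
\[
M'=M-\frac{Mgg^\top M}{g^\top Mg}.
\]
There is a function $D\ge0$ of $g$ with $\E D\ge1-17/\sqrt\kappa$ and $\E D^2\le3$, such that $\kappa(M')\le\kappa-D$ whenever $g^\top Mg>0$.
\end{lem}
\begin{proof}
We may assume that $M$ is diagonal and scaled so that $\theta^*=1$. Write $b_i=b_i(1)$. By \eqref{eq:stat}, $1+|b_i|\le2\sqrt\kappa$.

Suppose that $g^\top Mg>0$, and let $\theta>0$ be admissible for $M'$. It is admissible for $M$ because $M'\preceq M$. The determinant formula for a rank one update gives
\[
\det(I+\theta M')=\det(I+\theta M)\,\frac{g^\top B_\theta g}{\theta\,g^\top Mg}.
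\]
Hence $g^\top B_\theta g>0$. Taking logarithmic derivatives,
\begin{equation}\label{eq:update}
\psi_{M'}(\theta)=\psi_M(\theta)-\frac{\sum_ig_i^2b_i(\theta)^2}{\sum_ig_i^2b_i(\theta)}.
\end{equation}

With $s=\theta-1$ we have $b_i(\theta)=\theta b_i/(1+sb_i)=b_i+a_i-\Delta_i$, where
\[
a_i=sb_i(1-b_i),\qquad
\Delta_i=\frac{s^2b_i^2(1-b_i)}{1+sb_i}=\frac{(b_i(\theta)-b_i)^2}{1-b_i(\theta)}\ge0.
\]
By \eqref{eq:stat}, $\sum a_i=0$, so $\psi_M(\theta)=\kappa-\sum\Delta_i$. If $\sum\Delta_i\ge\sqrt\kappa$, then $\psi_{M'}(\theta)\le\kappa-\sqrt\kappa$. The same bound holds at $\theta=0$. From now on assume that $\sum\Delta_i<\sqrt\kappa$.

We first bound the denominator in \eqref{eq:update}. The identity $a_i^2=\Delta_i(1-b_i+a_i)$ gives $\|a\|^2\le\sqrt\kappa\,(2\sqrt\kappa+\|a\|)$, hence $\|a\|\le2\sqrt\kappa$. The vector $a$ is a multiple of the unit vector $\omega$ proportional to $(b_i(1-b_i))_i$. This unit vector does not depend on $\theta$ and has zero sum. Therefore
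\[
\sum_ig_i^2b_i(\theta)\le\kappa+W,\qquad
W=\Big|\sum_ib_ig_i^2-\kappa\Big|+2\sqrt\kappa\,\Big|\sum_i\omega_ig_i^2\Big|,
\]
and $(\E W^2)^{1/2}\le3\sqrt{2\kappa}$. With $\gamma_i=g_i^2/(\kappa+W)$ we obtain
\begin{equation}\label{eq:terms}
\psi_{M'}(\theta)\le\kappa-\sum_i\big(\Delta_i+\gamma_ib_i(\theta)^2\big).
\end{equation}

Each term of this sum is at least $b_i^2(\gamma_i-2\sqrt\kappa\,\gamma_i^2)$. For $\theta\ge1$ this holds because $|b_i(\theta)|\ge|b_i|$. For $\theta<1$ we have $1-b_i(\theta)\le2\sqrt\kappa$. With $y=b_i(\theta)-b_i$, the term is then at least $y^2/(2\sqrt\kappa)+\gamma_i(b_i^2+2b_iy)$, and minimizing over $y$ gives the claim.

Let $\xi=\kappa^{-1}\sum b_i^2g_i^2$, which has mean $1$. We have $\sum b_i^2\gamma_i\ge\xi-\xi W/\kappa$ and $\gamma_i\le g_i^2/\kappa$. We also have $\kappa(M')\le\kappa$ by monotonicity. Altogether $\kappa(M')\le\kappa-D$, where $D$ is the positive part of
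\[
\min(\xi,\sqrt\kappa)-\frac{\xi W}{\kappa}-\frac2{\kappa^{3/2}}\sum_ib_i^2g_i^4.
\]
Since $D\le\xi$, we get $\E D^2\le3$. Using $\min(\xi,\sqrt\kappa)\ge\xi-\xi^2/\sqrt\kappa$ and the Cauchy--Schwarz inequality, we get $\E D\ge1-(3+3\sqrt6+6)/\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
(i) Let $\mathcal C=\{y:y^\top My\le0\}$. For $y\in\mathcal C$ and any $g$,
\[
\|g-y\|^2\ge\|g-y\|^2+\theta^*y^\top My\ge g^\top B_{\theta^*}g,
\]
where the last term is the minimum of the middle one over $y\in\R^p$. Thus $\E\dist(g,\mathcal C)^2\ge\kappa$ for Gaussian $g$, and $\E\dist(g,\mathcal C)\ge\sqrt\kappa-1$ by Lemma~\ref{lem:gauss}(i). The function $\dist(g,\mathcal C)-\|h\|$ is $\sqrt2$-Lipschitz and has mean at least $\sqrt\kappa-\sqrt k-1$. Lemmas~\ref{lem:gordon} and~\ref{lem:gauss}(i) give the claim.

(ii) We prove the bound with exponent $(k-\kappa)^2/(Ck)$, which is stronger. We may assume $k-\kappa\ge300\sqrt k$, since otherwise the bound exceeds $1$ for large $C$. Let $g_1,\dots,g_k$ be the rows of $T$ and $M_0=M$. As long as the pivot $g_i^\top M_{i-1}g_i$ is positive, define $M_i$ from $M_{i-1}$ and $g_i$ as in Lemma~\ref{lem:step}. The Schur complement of the leading block of order $i$ in $TMT^\top$ is $T'M_iT'^\top$, where $T'$ consists of the remaining rows. Each $M_i\preceq M$ has a negative eigenvalue, so almost surely no pivot vanishes. Consequently, if $TMT^\top\succeq0$, then almost surely all pivots are positive.

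Let $\kappa_0=34^2$ and $V(x)=x+68\sqrt x$. For $x\ge\kappa_0$ we have $V'(x)\le2$ and $V'(x)(1-17/\sqrt x)\ge1$. The function $V$ is concave and increasing. By Lemma~\ref{lem:step}, a step with positive pivot from a matrix of index $x\ge\kappa_0$ therefore lowers $V(x)$ by at least $\tilde D=V'(x)D$. Here $\tilde D\ge0$, $\E\tilde D\ge1$ and $\E\tilde D^2\le12$, so $\E e^{-\alpha\tilde D}\le e^{-\alpha+6\alpha^2}$ for $\alpha\ge0$.

Let $\mathcal A_i$ be the event that the first $i$ pivots are positive and $\kappa(M_i)\ge\kappa_0$. These events decrease with $i$, and induction gives
\[
\Prob(\mathcal A_i)\le\E\big[\mathbf 1_{\mathcal A_i}e^{\alpha V(\kappa(M_i))}\big]\le\exp\big(\alpha V(\kappa)-i\alpha+6i\alpha^2\big).
\]
Take $i=\lfloor(k+\kappa)/2\rfloor$, so that $i-V(\kappa)\ge(k-\kappa)/4$. With $\alpha=(i-V(\kappa))/(12i)$ we get $\Prob(\mathcal A_i)\le\exp(-(k-\kappa)^2/(384k))$.

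It remains to treat the case where the first $i$ pivots are positive and $\kappa(M_i)<\kappa_0$. Condition on the first $i$ rows. By Proposition~\ref{prop:deriv}, $e_j(M_i)<0$ for some $j$ bounded by an absolute constant. If $U$ consists of $j$ of the remaining rows, the Cauchy--Binet formula gives $\E\det(UM_iU^\top)=j!\,e_j(M_i)<0$. By Remark~\ref{rmk:neg}, this principal minor of $T'M_iT'^\top$ is negative with probability at least $1/C$. There are $\lfloor(k-i)/j\rfloor$ disjoint groups of rows, so $T'M_iT'^\top\succeq0$ has probability at most $Ce^{-(k-\kappa)/C}$.
\end{proof}

\section{The projected problem}\label{sec:proj}

The optimal point of $\cP_T$ depends on the matrices $T_q$. We therefore need Proposition~\ref{prop:single} simultaneously for all the matrices $M(x)$.

\subsection{From one matrix to a subspace}

This subsection is devoted to the following statement.

\begin{prop}\label{prop:unif}
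Let $L\subseteq\Sym^p$ be a subspace of dimension at most $\nu$, where $\nu\ge1$. Let $0<\eps\le1/2$ and $C\eps^{-2}\le k\le p$, and put $\mathcal R=\{M\in L:T_qMT_q^\top\succeq0\text{ for all }q\le\ell\}$. Then
\begin{align}
\Prob\big(\mathcal R\not\subseteq\cH_{(1-\eps)k}\big)&\le p^{C\nu}\exp(-\eps^2k\ell/C),\label{eq:rej}\\
\Prob\big(L\cap\cH_{(1+\eps)k}\not\subseteq\mathcal R\big)&\le\ell\,p^{C\nu}\exp(-\eps^2k/C).\label{eq:acc}
\end{align}
\end{prop}

A net of the unit sphere of $L$ is not suitable, because the negative eigenvalues of $M$ can be arbitrarily small compared with $\|M\|$. We use a net of resolvents instead. Let $p\ge2$ and $\eta=1/(500p^4)$. Call $M$ \emph{normalized} if $\lambda_{\min}(M)=-1$. In this case $R_M=(M+2I)^{-1}$ satisfies $0\prec R_M\preceq I$. Two normalized matrices $M,N$ are \emph{close} if $\|R_M-R_N\|\le\eta$.

\begin{lem}\label{lem:net}
Every set $\mathcal B\subseteq L$ of normalized matrices has a subset $\mathcal N$ of size at most $p^{C\nu}$ such that each element of $\mathcal B$ is close to an element of $\mathcal N$.
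\end{lem}
\begin{proof}
The entries of $R_M$ lie in $[-1,1]$ and have the form $f_{ij}(M)/f_0(M)$. Here $f_0(M)=\det(M+2I)>0$, and all the polynomials have degree at most $p$. Let $\tau$ range over a grid of mesh $\eta/p$ in $[-1,1]$. If the polynomials $f_{ij}-\tau f_0$ have the same signs at two normalized matrices, these matrices are close. There are at most $Cp^7$ such polynomials. Keep one element of $\mathcal B$ for each sign vector that occurs, and apply Lemma~\ref{lem:warren}.
\end{proof}

\begin{lem}\label{lem:rej}
Let $N$ be normalized, and let $F$ be spanned by its eigenvectors with eigenvalue at least $p(p+1)$. Then $\kappa(N+I/p)\le\kappa(N)+1$ and $\dim F\le\kappa(N)+2$. If a matrix $T$ satisfies
\begin{equation}\label{eq:good}
T(N+I/p)T^\top\not\succeq0,\qquad\|T\|\le3\sqrt p,\qquad\|Tw\|\ge\|w\|\ \text{ for all }w\in F,
\end{equation}
then $TMT^\top\not\succeq0$ for every $M$ close to $N$.
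\end{lem}
\begin{proof}
If $\theta$ is admissible for $N+I/p$, then $1+\theta/p\le(1-1/p)^{-1}$, and
\[
p-\psi_{N+I/p}(\theta)=\frac{p-\psi_N\big(\theta/(1+\theta/p)\big)}{1+\theta/p}\ge(p-\kappa(N))\Big(1-\frac1p\Big).
\]
This gives the first bound. At $\theta=1/(p+1)$, every eigenvalue of $N$ contributes at least $-1/p$ to $\psi_N$, and those belonging to $F$ contribute at least $p/(p+1)$. This gives the second.

Let $E$ be the row space of $T$, and let $M_E$ denote the compression of $M$ to $E$. By the Schur complement formula, for normalized $M$,
\[
\sigma(M):=\frac1{2+\lambda_{\min}(M_E)}=\max_{a\in E,\ \|a\|=1}\ \min_{w\in a+E^\perp}w^\top R_Mw.
\]
We have to show that $\sigma(M)>1/2$. By \eqref{eq:good}, $\sigma(N)\ge\frac12+\frac1{4p}$.

Let $z\in E^\perp=\ker T$, and write $z=z_1+z_2$ with $z_1\in F$ and $z_2\perp F$. Then $\|z_1\|\le\|Tz_1\|=\|Tz_2\|\le3\sqrt p\,\|z_2\|$. Since $z^\top R_Nz\ge\|z_2\|^2/(2p^2)$, we get $\|z\|^2\le20p^3z^\top R_Nz$.

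Now let $a$ attain $\sigma(N)$, and let $w=a+z$ with $z\in E^\perp$. We have $w^\top R_Nw\ge1/2$, so $z^\top R_Nz\le2w^\top R_Nw+2\le6w^\top R_Nw$. Hence $\|w\|^2=1+\|z\|^2\le121p^3w^\top R_Nw$. For $M$ close to $N$ it follows that
\[
w^\top R_Mw\ge(1-121p^3\eta)\,w^\top R_Nw\ge\Big(1-\frac1{4p}\Big)\Big(\frac12+\frac1{4p}\Big)>\frac12.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:acc}
Let $N$ be normalized and $\underline N=(R_N+\eta I)^{-1}-2I$. Then $\underline N\preceq M$ for every $M$ close to $N$, and $\kappa(\underline N)\ge\kappa(N)-2$.
\end{lem}
\begin{proof}
The first claim follows from $R_M\preceq R_N+\eta I$. For the second, let $\theta=\max(\theta^*,\frac1{p+1})$, where $\theta^*$ is the maximizer for $N$. Then $\psi_N(\theta)\ge\kappa(N)-1$. Indeed the positive terms of $\psi_N$ increase with $\theta$, and at $\frac1{p+1}$ the negative terms sum to at least $-1$. By \eqref{eq:stat}, $\theta^*/(1-\theta^*)\le\sqrt p$, so $\min(\theta,1-\theta)\ge\frac1{p+1}$.

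If $r_i\in(0,1]$ are the eigenvalues of $R_N$, then
\[
\psi_N(\theta)=p-\sum_i\frac{r_i}{\theta+(1-2\theta)r_i}.
\]
Passing to $\underline N$ replaces $r_i$ by $r_i+\eta$. For $0\le r\le1+\eta$ we have $\theta+(1-2\theta)r\ge\frac1{p+1}-\eta\ge\frac1{2p}$. Thus $\theta$ is admissible for $\underline N$, and each summand has derivative at most $4p^2$ in $r$. The sum changes by at most $4p^3\eta\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
All the sets involved are cones containing $L\cap\Sym^p_+$, so only normalized matrices need to be considered. The assumption $\eps^2k\ge C$ lets us absorb constant factors into the exponents.

For \eqref{eq:rej}, apply Lemma~\ref{lem:net} to the normalized matrices of $L$ with index less than $(1-\eps)k$. Fix $N\in\mathcal N$. By Lemma~\ref{lem:rej}, both $\kappa(N+I/p)$ and $\dim F$ are at most $(1-\eps/2)k$. By Proposition~\ref{prop:single}(ii) and Lemma~\ref{lem:gauss}(ii), a given $T_q$ violates \eqref{eq:good} with probability at most $\exp(-\eps^2k/C)$. The $\ell$ matrices are independent, so they all violate it with probability at most $\exp(-\eps^2k\ell/C)$. If one of them satisfies it, no matrix close to $N$ belongs to $\mathcal R$. A union bound over $\mathcal N$ gives \eqref{eq:rej}.

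For \eqref{eq:acc}, apply Lemma~\ref{lem:net} to the normalized matrices of $L\cap\cH_{(1+\eps)k}$. For $N\in\mathcal N$ we have $\kappa(\underline N)\ge(1+\eps/2)k$. By Proposition~\ref{prop:single}(i), $T_q\underline NT_q^\top\succeq0$ fails with probability at most $\exp(-\eps^2k/C)$. Lemma~\ref{lem:acc} and a union bound over $N$ and $q$ finish the proof.
\end{proof}

\subsection{The value of the projected problem}

Our assumptions concern only the dimensions.

\begin{hyp}\label{hyp:dim}
We have $n,\ell\ge1$, $0<\eps\le1/2$, $0<\delta\le1/2$ and $C\eps^{-2}\log(p\ell/\delta)\le k\le p$.
\end{hyp}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, under Hypothesis~\ref{hyp:dim} and for every instance \eqref{eq:P}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[(i)]
\item $v(\cP_T)\le v(\Lambda_{(1+\eps)k})\le v(\cH_{(1+\eps)k})$.
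\item If $k\ell\ge C\eps^{-2}n\log p$, every feasible point $x$ of $\cP_T$ satisfies $M(x)\in\cH_{(1-\eps)k}\subseteq\Lambda_{(1-\eps)k}$. In particular $v(\cP_T)\ge v(\cH_{(1-\eps)k})\ge v(\Lambda_{(1-\eps)k})$.
\item If $k\ge C\eps^{-2}n\log p$, every $x\in X$ with $M(x)\in\Lambda_{(1+\eps)k}$ is feasible for $\cP_T$.
\end{enumerate}
\end{thm}
\begin{proof}
The hypothesis gives $k\ge C\eps^{-2}\log k$. By Proposition~\ref{prop:deriv},
\begin{equation}\label{eq:incl}
\cH_{(1+\eps)k}\subseteq\Lambda_{(1+\eps)k}\subseteq\cH_{(1+\eps/2)k},\qquad\cH_{(1-\eps)k}\subseteq\Lambda_{(1-\eps)k}.
\end{equation}
Let $L$ be the span of $A_0,\dots,A_n$ and $\nu=n+1$. Then (ii) follows from \eqref{eq:rej}, and (iii) follows from \eqref{eq:acc} with $\eps/2$ in place of $\eps$.

For (i) we may assume $v(\Lambda_{(1+\eps)k})<+\infty$. Take a minimizing sequence for this value. By \eqref{eq:incl}, Proposition~\ref{prop:single}(i) and a union bound over $q$, each term of the sequence is feasible for $\cP_T$ with probability at least $1-\delta$. By Fatou's lemma, infinitely many terms are feasible with probability at least $1-\delta$.
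\end{proof}

\begin{rmk}
The condition in (ii) cannot be relaxed to $k\ell<n$. Take $X=\R^n$, $c\ne0$ and $M(x)=\left(\begin{smallmatrix}1&x^\top\\x&I\end{smallmatrix}\right)$, padded with an identity block if a larger $p$ is wanted. The trace of $M(x)$ is constant, so $v(\Lambda_2)$ is finite. If $k\ell<n$, then almost surely all the $T_q$ annihilate a vector $(0,x,0)$ with $c^\top x\ne0$. The line through $x$ is then feasible, and $v(\cP_T)=-\infty$.
\end{rmk}

\subsection{Interpretation of the result}

Theorem~\ref{thm:main} tells how large $k$ has to be for a prescribed accuracy.

\begin{cor}\label{cor:thr}
Assume Hypothesis~\ref{hyp:dim} and $k\ell\ge C\eps^{-2}n\log p$. Suppose that $X=\R^n$, $c\ne0$, and $M(x)\succ0$ for some $x$. For a real number $\gamma\le v(\cP)$ let
\[
k^*(\gamma)=\inf\{d(Y):\ Y\succeq0,\ \langle A_i,Y\rangle=c_i\ (1\le i\le n),\ \langle A_0,Y\rangle\ge\gamma\}.
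\]
The probability that $v(\cP_T)\ge\gamma$ is at least $1-\delta$ if $(1-\eps)k>k^*(\gamma)$, and at most $\delta$ if $(1+\eps)k<k^*(\gamma)$.
\end{cor}
\begin{proof}
For $0<t\le p$, Slater's condition holds for the cone $\cH_t$. By conic duality and Lemma~\ref{lem:dual}(i), $v(\cH_t)\ge\gamma$ if and only if some $Y$ as above has $d(Y)\le t$. The case $t=p$ shows that $k^*(\gamma)\le p$. Now apply parts (i) and (ii) of Theorem~\ref{thm:main}.
\end{proof}

With $\gamma=v(\cP)$ this is a threshold for exactness. Since $d(Y)\ge p-\operatorname{rank}Y$, a substantial reduction requires dual solutions of high rank that are nearly optimal. The theorem also yields a feasible point of the original problem, with a guarantee that involves no condition number.

\begin{cor}\label{cor:feas}
Assume Hypothesis~\ref{hyp:dim} and $k\ell\ge C\eps^{-2}n\log p$. Let $X$ be convex, and let $x_0\in X$ satisfy $M(x_0)=I$ and $\tr M(x)\le p$ for all $x\in X$. Put $\mu=(1-\eps)k/p$. With probability at least $1-\delta$, the point $x_0+\mu(x-x_0)$ is feasible for $\cP$ whenever $x$ is feasible for $\cP_T$. In particular
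\[
c^\top x_0-v(\cP)\ge\mu\,\big(c^\top x_0-v(\cP_T)\big).
\]
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:main}(ii) with Lemma~\ref{lem:dual}(ii) for $t'=p$, noting that $\cH_p=\Sym^p_+$.
\end{proof}

The assumption on $x_0$ holds when $x_0$ maximizes $\log\det M$ over the strictly feasible points and the constraint is rescaled by $M(x_0)^{-1/2}$. The factor $k/p$ is essentially sharp. Indeed, take $n=1$, $X=\R$, $c=-1$, $x_0=0$ and
\begin{equation}\label{eq:ex}
M(x)=I+x\diag\Big(-1,\frac1{p-1},\dots,\frac1{p-1}\Big).
\end{equation}
For $x\ge0$ and $1\le j\le p$, $e_j(M(x))$ has the sign of $p-1-(j-1)x$. Hence $v(\cP)=-1$, while $v(\Lambda_j)=-(p-1)/(j-1)$ for integers $2\le j\le p$.

\section{Other positive maps}\label{sec:opt}

A map that is tailored to an instance can be exact, because a single dual solution certifies the optimal value. A comparison between maps must therefore hide part of the instance. We hide only the basis in which the constraint is written. Let $G$ be a $p\times p$ Gaussian matrix, and let $\cP^G$ be the problem with constraint $GM(x)G^\top\succeq0$. Almost surely it has the same feasible set as $\cP$. For a linear map $\cQ$ and a cone $\cK$ with $\cQ(\Sym^p_+)\subseteq\cK$, consider the relaxation
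\[
\cP^G_\cQ\left\{\begin{array}{ll}
\inf\limits_x & c^\top x\\
& \cQ(GM(x)G^\top)\in\cK\\
& x\in X.
\end{array}\right.
\]
The map $\cQ$ need not be completely positive. It may be random and may depend on $\cP$, as long as it is independent of $G$.

\begin{prop}\label{prop:any}
Let $\cK$ be a hyperbolicity cone of degree at most $k$, and let $\cQ$ be a linear map with $\cQ(\Sym^p_+)\subseteq\cK$. Let $0<\eps,\delta\le1/2$ and $k\ge C\eps^{-5}\log^2(p/\delta)$. If $M\in\cH_{(1+\eps)k}$, then $\cQ(GMG^\top)\in\cK$ with probability at least $1-\delta$.
\end{prop}

We use the barrier method of \cite{BSS} in the randomized form of \cite{SV}. Moving the barrier back to keep it away from the spectrum is an idea of \cite{CT}.

\begin{proof}
We may assume that $\be=\cQ(I)$ is interior to $\cK$. Otherwise add $r\tr(\cdot)\be_0$ to $\cQ$, with $\be_0$ interior, and let $r\downarrow0$, using Fatou's lemma and the closedness of $\cK$. Let $h$ define $\cK$, and take eigenvalues with respect to $\be$. We may also assume that $M\not\succeq0$ is diagonal. Then
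\[
\cQ(GMG^\top)=\sum_i\lambda_iu_i,\qquad u_i=\cQ(g_ig_i^\top)\in\cK,\qquad\E u_i=\be,
\]
where the $g_i$ are the columns of $G$.

Put $\kappa=\kappa(M)$, $\zeta=\eps/10$, $a=(1+\zeta)^3$, $K=\zeta k$ and $\rho=K^{-1/2}$. Scale $M$ so that $(1-\zeta)\theta^*=a$, and let $\beta_i=\lambda_i/(1+a\lambda_i)=b_i(a)/a$. Then $1+a\lambda_i\ge\zeta$. By concavity of $\psi_M$ and \eqref{eq:stat},
\begin{equation}\label{eq:beta}
\sum_i\beta_i\ge(1-4\zeta)\kappa,\qquad\sum_i\beta_i^2\le\kappa,\qquad-1/\zeta\le\beta_i\le1.
\end{equation}

\emph{The potential.} For $y$ interior to $\cK$, let $m_1(y)$ be the sum of the inverses of its eigenvalues and $m_2(y)$ the sum of their inverse squares. In terms of directional derivatives, $m_1=\partial_\be\log|h|$ and $m_2=-\partial_\be m_1$. We add the terms $\lambda_iu_i$ one at a time. We maintain an interior point $y$ with $m_1(y)\le1$, equal to the current partial sum plus $s\be$, and we follow $U=s+Km_1(y)$. Initially $s=k$, so $U\le k+K$.

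Before each addition we increase $s$, if necessary, until $m_2(y)\le1/K$. This increases neither $m_1$ nor $U$, because $dU/ds=1-Km_2$. Afterwards all eigenvalues of $y$ are at least $1/\rho$.

\emph{Good steps.} Consider the next term $\lambda u$, where $u=\cQ(gg^\top)$, and let $\beta$ be the corresponding $\beta_i$. Define
\[
\xi=-\frac{\partial_um_1(y)}{m_2(y)},\qquad\alpha=\min\{r:\ ry-u\in\cK\}.
\]
Lemma~\ref{lem:hv} gives matrices $\hat y\succ0$ and $\hat u\succeq0$. With $R=\hat y^{-1}\preceq\rho I$,
\[
\xi=\frac{\tr(\hat uR^2)}{\tr R^2}\ge0,\qquad\alpha=\|R^{1/2}\hat uR^{1/2}\|\le\tr(\hat uR)=\partial_u\log|h|(y).
\]
Directional derivatives are linear in $u$. Given the past, $\xi$ is therefore a non-negative quadratic form in $g$ with mean $1$, and $\E\alpha\le m_1(y)\le1$.

By duality, $\alpha$ is the maximum of $\varphi(u)$ over $\varphi\in\cK^*$ with $\varphi(y)=1$. Each $\varphi(u)$ is a non-negative quadratic form in $g$. Its trace is $\varphi(\be)\le\rho$, because $\rho y-\be\in\cK$. Hence $\sqrt\alpha$ is a $\sqrt\rho$-Lipschitz function of $g$. Call the step \emph{good} if $\alpha\le(1+\zeta)^2$ and $2\rho\xi\le\zeta$. By Lemma~\ref{lem:gauss}, it fails to be good with probability at most $3\exp(-\zeta^2/(8\rho))$.

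\emph{Progress in a good step.} In a good step $-1/2\le\rho\beta\xi\le\zeta$. Put
\[
\tau=\frac{\beta\xi}{1+\rho\beta\xi}\ge(\beta-\zeta\beta^2)\xi,\qquad y'=y+\lambda u-\tau\be,\qquad R_\tau=(\hat y-\tau I)^{-1}.
\]
The matrix $R_\tau$ commutes with $R$. It satisfies $R\preceq R_\tau\preceq(1+\rho\beta\xi)R$ if $\beta\ge0$, and the reverse inequalities if $\beta<0$. In both cases
\begin{equation}\label{eq:shift}
\tr R_\tau-\tr R=\tau\tr(RR_\tau)\le\beta\xi\tr R^2=\beta\tr(\hat uR^2)\le\beta\tr(\hat uR_\tau^2).
\end{equation}
Moreover $Z=R_\tau^{1/2}\hat uR_\tau^{1/2}$ satisfies $0\preceq Z\preceq aI$. On $[0,a]$ the function $z\mapsto1/(1+\lambda z)$ is positive and convex, so it lies below its chord $1-\beta z$. Thus $y'$ is interior to $\cK$, and by \eqref{eq:shift}
\[
m_1(y')=\tr\big(R_\tau(I+\lambda Z)^{-1}\big)\le\tr R_\tau-\beta\tr(\hat uR_\tau^2)\le m_1(y).
\]
Replacing $y$ by $y'$ therefore lowers $U$ by at least $\tau$.

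\emph{Conclusion.} Stop after the first step that is not good, and set $\xi_i=1$ from then on. Let $\gamma_i=\beta_i-\zeta\beta_i^2$. By \eqref{eq:beta}, $\sum\gamma_i\ge(1-5\zeta)\kappa$, $\sum\gamma_i^2\le4\kappa$ and $|\gamma_i|\le2/\zeta$. Apply Lemma~\ref{lem:gauss}(iii) conditionally at each step, with exponent $-\zeta\gamma_i/16$. Markov's inequality gives
\[\Prob\Big(\sum_i\gamma_i(\xi_i-1)\le-\zeta\kappa\Big)\le\exp(-\zeta^2\kappa/32).
\]
Outside an event of probability $3p\exp(-\zeta^{5/2}\sqrt k/8)+\exp(-\zeta^2k/32)\le\delta$, all steps are good and at the end
\[
s\le U\le(1+\zeta)k-(1-6\zeta)(1+\eps)k\le0.
\]
Then $\cQ(GMG^\top)=y-s\be\in\cK$.
\end{proof}

\begin{thm}\label{thm:opt}
Let $0<\eps,\delta\le1/2$ and $k\ge C\eps^{-5}\log^2(p/\delta)$. Let $\cK$ be a hyperbolicity cone of degree at most $k$, and let $\cQ$ be a linear map, independent of $G$, with $\cQ(\Sym^p_+)\subseteq\cK$. For every instance \eqref{eq:P}, with probability at least $1-\delta$,
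\[
v(\cP^G_\cQ)\le v(\Lambda_{(1+\eps)k}).
\]
Suppose in addition that $k\ge C\eps^{-2}n\log p$. Let $\cP^G_T$ be the projection of $\cP^G$ by one Gaussian matrix $T$ with $k'\ge(1+4\eps)k$ rows, independent of $G$. Then $v(\cP^G_\cQ)\le v(\cP^G_T)$ with probability at least $1-2\delta$.
\end{thm}
\begin{proof}
The inclusions \eqref{eq:incl} hold here as well. Condition on $\cQ$ and apply Proposition~\ref{prop:any} with $\eps/2$ along a minimizing sequence, as in the proof of Theorem~\ref{thm:main}(i). This gives the first claim.

If $k'\ge p$, then $\cP^G_T$ is almost surely equivalent to $\cP$, and the second claim is clear. Otherwise its feasible set depends only on the row space of $TG$. This is a uniformly distributed subspace of dimension $k'$, like the row space of $T$. By Theorem~\ref{thm:main}(ii), $v(\cP^G_T)\ge v(\Lambda_{(1-\eps)k'})$ with probability at least $1-\delta$. Finally $(1-\eps)k'\ge(1+\eps)k$.
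\end{proof}

\section{The LP case}\label{sec:lp}

We now take $M(x)=\diag(Ax-b)$ with $A\in\R^{m\times n}$, so that $p=m$. For $k=1$ the pair \eqref{eq:P}, \eqref{eq:PT} becomes
\begin{center}
\begin{minipage}{0.45\textwidth}
\[
\cP\left\{\begin{array}{ll}
\inf\limits_x & c^\top x\\
& Ax\ge b\\
& x\in X
\end{array}\right.
\]
\end{minipage}
\begin{minipage}{0.45\textwidth}
\[
\cP_S\left\{\begin{array}{ll}
\inf\limits_x & c^\top x\\
& SAx\ge Sb\\
& x\in X,
\end{array}\right.
\]
\end{minipage}
\end{center}
where the entries of $S\in\R^{\ell\times m}$ are squares of independent Gaussians. Up to scaling, this is the aggregation of \cite{PLT}.

\begin{cor}\label{cor:lp}
Let $0<\delta\le1/2$ and $j\ge C\log(\ell/\delta)$. For every instance, $v(\cP_S)\le v(\Lambda_j)$ with probability at least $1-\delta$.
\end{cor}
\begin{proof}
Let $t$ be a large constant multiple of $\log(\ell/\delta)$. By Proposition~\ref{prop:single}(i) with $k=1$, a fixed $x\in X$ with $M(x)\in\cH_t$ is feasible for $\cP_S$ with probability at least $1-\delta$. By Proposition~\ref{prop:deriv}, $\Lambda_j\subseteq\cH_t$. Conclude along a minimizing sequence.
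\end{proof}

Thus the degree reached by $S$ grows at most logarithmically with its number of rows. On the LP \eqref{eq:ex}, whose value is $-1$, we get $v(\cP_S)\le-m/(C\log(\ell/\delta))$ with probability at least $1-\delta$, as long as $C\log(\ell/\delta)\le m$. The inequalities $SAx\ge Sb$ are the diagonal of $T\diag(Ax-b)T^\top\succeq0$. Theorem~\ref{thm:main} shows that, in its range, keeping the off-diagonal entries makes the degree linear in the number of rows of $T$.

Our results can also be read in the other direction, as a construction of small linear matrix inequalities that approximate derivative cones.

\begin{cor}\label{cor:spec}
Let $L\subseteq\Sym^p$ be a subspace of dimension $\nu\ge1$, let $0<\eps\le1/2$, and let $j$ be an integer with $C\eps^{-2}\log(1/\eps)\le j\le p$. There are $k\le j+C\eps^{-2}\nu\log p$ and matrices $U_1,\dots,U_r\in\R^{k\times p}$ such that
\[
L\cap\Lambda_{(1+\eps)j}\subseteq\Big\{M\in L:\sum_qU_qMU_q^\top\succeq0\Big\}\subseteq\Lambda_{(1-\eps)j}.
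\]
\end{cor}
\begin{proof}
Take $r=\lceil C_1\eps^{-2}\nu(\log p)/j\rceil$ and $k=jr$. Since $\eps^{-2}\le j$ and $\nu\le p^2$, we have $\log(pr)\le C\log p+\log C_1$. Apply Proposition~\ref{prop:unif}, with $\ell=1$ and $\eps/2$, to the subspace $\{I_r\otimes M:M\in L\}$ of $\Sym^{pr}$. For a large absolute constant $C_1$, both probabilities are less than $1/2$. Choose $T=(U_1\ \cdots\ U_r)$ outside the two events. As $\kappa(I_r\otimes M)=r\kappa(M)$, the middle set lies between $L\cap\cH_{(1+\eps/2)j}$ and $\cH_{(1-\eps/2)j}$. Proposition~\ref{prop:deriv} completes the proof.
\end{proof}

By Lemma~\ref{lem:dual}(ii) and Proposition~\ref{prop:deriv}, the slices $\tr M=p$ of $\Lambda_{(1\pm\eps)j}$ differ by a dilation about $I$ of ratio $1+O(\eps)$. When $L$ consists of the diagonal matrices, we thus approximate the hyperbolicity cone of the $j$th elementary symmetric polynomial in $m$ variables, for every $j$ in the stated range. The approximation is an aggregation of order $O(\eps^{-2}m\log m)$ with no auxiliary variables. The exact representation of Br\"and\'en \cite{Bra} has order $O(m^j)$, and the existence of a small exact one is raised as an open question in \cite{RRSW}. Exact representations of polynomial size are known when auxiliary variables are allowed \cite{SP}.

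\section{Conclusion and future work}

When the total order $k\ell$ is at least of order $\eps^{-2}n\log p$ and $k$ is not too small, a Gaussian projection of order $k$ behaves like the derivative relaxation of degree $(1\pm\eps)k$, whatever the data. This determines the order needed for a given accuracy. In a random basis, and in the range of Theorem~\ref{thm:opt}, no positive map into a hyperbolicity cone of essentially the same degree improves on a single Gaussian projection. We made no attempt to obtain small constants.

Three questions remain open. For a single projection with $k<n\ll k^2$ we have only the upper bound in \eqref{eq:law}, and a lower bound must involve some assumption on the instance. Next, Lemma~\ref{lem:step} relies on rotation invariance, so the lower bound is not proved for the sparse projections of \cite{GPST}. Finally, the change of basis in Theorem~\ref{thm:opt} destroys block structure. The theorem therefore does not rule out that a map designed for diagonal or block diagonal constraints does better on particular instances.

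\end{document}
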